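\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts, latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\GQ}{\Gamma_{\mathrm{Q}}}
\newcommand{\GU}{\Gamma_{\mathrm{U}}}
\newcommand{\dd}{\underline{\delta}^{\circ}}

\begin{document}

\title{On Minimax Robust Detection of Stationary Gaussian Signals Without a Dominated Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neyman-Pearson detection of a stationary Gaussian signal with uncertain power spectral density in white Gaussian noise is considered. Zhang and Poor showed that the minimax miss exponent equals its genie-aided upper bound if the uncertainty set satisfies a dominance condition. That condition is removed here: one explicit detector attains the matched exponent at every spectrum, and so solves their problem for every uncertainty set. The stricter criterion in which the worst spectrum may depend on the observation length is then studied. For bounded spectral bands with finitely many integral constraints, dominance is shown to be necessary and sufficient for the genie-aided bound to be attainable under this criterion, and also for quadratic detectors to be optimal. When it fails, the optimal exponent lies strictly between the best exponent of quadratic detectors, which is determined exactly, and the genie-aided bound.
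\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver observes $Y=[Y_1,\ldots,Y_N]^T$ and has to choose between
\begin{equation}
\mathcal{H}_0:\ Y_n=Z_n,\qquad\quad \mathcal{H}_1:\ Y_n=S_n+Z_n,\qquad n=1,\ldots,N.
\end{equation}
Here $\{Z_n\}$ is white Gaussian noise, scaled to unit variance, and $\{S_n\}$ is an independent, real, zero-mean stationary Gaussian process. All that is known about its power spectral density (PSD) $\phi$ is that it lies in a nonempty set $\U$.

Functions of frequency are even, are regarded as functions on $[0,\pi]$, and are identified when equal almost everywhere. We write $\av{f}=\pi^{-1}\int_0^\pi f(\omega)\,d\omega$. A PSD is any $\phi\ge0$ with finite power $\av{\phi}$. The law of $Y$ is $P_0$ under $\mathcal{H}_0$ and $P_\phi$ under $\mathcal{H}_1$. Detectors may be randomized, and must have false alarm probability at most a fixed $\alpha\in(0,1)$. For known $\phi$, the best exponent of the miss probability is
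\[
\Gamma(\phi)=\av{g(\phi)},\qquad g(x)=\frac12\left[\log(1+x)-\frac{x}{1+x}\right].
\]

Zhang and Poor \cite{zp} studied the minimax robust exponent
\begin{equation}
\label{eqn:MR}
\Gamma_{\mathrm{MR}}=\sup_{\underline\delta}\,\inf_{\phi\in\U}\,\liminf_{N\to\infty}-\frac1N\log P_\phi[\delta_N=\mathcal{H}_0],
\end{equation}
where $\underline\delta=(\delta_N)$ ranges over detector sequences. It cannot exceed the genie-aided bound $\bar\Gamma=\inf_{\phi\in\U}\Gamma(\phi)$. Put
\[
\Delta(\psi,\phi)=\av{\log\left(1+\frac{\psi(\phi-\psi)}{(1+\psi)^2}\right)},
\]
and call $\phi^\ast\in\U$ {\it dominated} if $\Delta(\phi^\ast,\phi)\ge0$ for all $\phi\in\U$. The main theorem of \cite{zp} states that if such a $\phi^\ast$ exists, then $\Gamma_{\mathrm{MR}}=\bar\Gamma=\Gamma(\phi^\ast)$, and the likelihood ratio test (LRT) for $\phi^\ast$ attains this value.

In (\ref{eqn:MR}) the PSD is fixed before $N$ grows. A guarantee that holds on all of $\U$ at a common observation length is measured by the {\it uniform exponent}
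\[
\GU(\underline\delta)=\liminf_{N\to\infty}-\frac1N\log\sup_{\phi\in\U}P_\phi[\delta_N=\mathcal{H}_0].
\]
Let $\beta_N=\inf_{\delta_N}\sup_{\phi\in\U}P_\phi[\delta_N=\mathcal{H}_0]$, and let $\Gamma_-$ and $\Gamma_+$ be the lower and upper limits of $-N^{-1}\log\beta_N$.

Robust detection is surveyed in \cite{kp}, and early exponential bounds under spectral uncertainty appear in \cite{kaz}, \cite{ger}. The closest work after \cite{zp} is that of Burnashev. For independent coordinates, \cite{b17} weakens the dominance condition by optimizing a Chernoff parameter and also considers generalized LRTs. The papers \cite{b21}, \cite{b22} carry the condition over to general covariance matrices under the uniform criterion; a necessity statement in \cite{b21} is discussed below. Tests that are optimal against many alternatives at once go back to Hoeffding \cite{hoef}, and are studied for Gaussian autoregressions in \cite{bg}. For countable families of i.i.d. laws, \cite{msw} shows that the pointwise exponent equals the worst pairwise one, while the uniform exponent can be smaller. Exponents of particular quadratic detectors are computed in \cite{stp}, and quadratic detectors are designed through saddle point problems in \cite{cao}.

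In this paper we solve (\ref{eqn:MR}) for every $\U$ and determine the role of dominance under the uniform criterion. One detector serves both purposes. Let $c_k(y)=N^{-1}\sum_{n=1}^{N-k}y_ny_{n+k}$. Let $s_1,\ldots,s_N$ be the orthonormal sine basis,
\[
s_k(n)=\sqrt{\tfrac{2}{N+1}}\,\sin(n\omega_k),\qquad \omega_k=\tfrac{\pi k}{N+1},
\]
and put $s_{kl}=(s_k+s_l)/|s_k+s_l|$. Define
\begin{align*}
F(z)&=\cos(\sqrt2z)-2e^{-1/2}\cos z+e^{-1},\qquad
\Lambda(y)=\sum_{k,l=1}^N2^{-|k-l|}F(s_{kl}^Ty),\\
G_N(y)&=\max\left\{|c_0(y)-1|,\,|c_1(y)|,\ldots,|c_{N-1}(y)|,\,\Lambda(y)/N\right\}.
\end{align*}
The detector $\delta_N^\circ$ decides $\mathcal{H}_0$ on $A_N=\{G_N\le\tau_N\}$, where $\tau_N$ is the least number with $P_0(A_N)\ge1-\alpha$. It does not depend on $\U$. The largest sample autocovariance is a familiar whiteness statistic \cite{xw}, and $\Lambda$ is in the spirit of characteristic function tests of normality \cite{ep}.

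For measurable $0\le h\le1$, define
\begin{equation}
J(h,\phi)=\frac12\av{\log\bigl(1+h(1+\phi)\bigr)-h},\qquad
\GQ=\sup_{0\le h\le1}\,\inf_{\phi\in\U}J(h,\phi).
\end{equation}
Our first result is as follows.

\begin{thm}
\label{thm:1}
Fix $0<\alpha<1$.

(a) For every PSD $\phi$, $\lim_N-N^{-1}\log P_\phi(A_N)=\Gamma(\phi)$. Hence for every uncertainty set $\Gamma_{\mathrm{MR}}=\bar\Gamma$, and $\dd$ attains this value.

(b) If $\U$ has bounded power, then $\GU(\dd)\ge\GQ$. If in addition $\U$ has a dominated element or is relatively compact in $L^1$, then $\GU(\dd)=\bar\Gamma$.

(c) If $\U$ is uniformly bounded, is closed in $L^1$, and has no dominated element, then $\GU(\dd)>\GQ$.
\end{thm}

The second result is a converse for the following sets.

\begin{defn}
A {\it constraint class} is a nonempty set of the form
\[
\U=\left\{\phi:\ \ell\le\phi\le u,\ \ \av{W(\cdot,\phi(\cdot))}\in\mathcal{C}\right\}.
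\]
Here $0\le\ell\le u\le M<\infty$ with $\ell,u$ measurable, $\mathcal{C}\subset\mathbb{R}^d$ is closed and convex, and $W:[0,\pi]\times[0,M]\to\mathbb{R}^d$ is bounded, measurable in its first argument and continuous in its second.
\end{defn}

Under a peak limit, this covers constraints on total power, subband powers, finitely many autocovariances, and $L^p$ distance from a nominal PSD. A constraint class is closed in $L^1$, but need not be convex. We call a detector {\it quadratic} if it decides $\mathcal{H}_0$ on a set $\{y^TH_Ny\le\theta_N\}$, with $H_N$ any real symmetric matrix. The LRT for any zero-mean Gaussian alternative is quadratic.

\begin{thm}
\label{thm:2}
Let $\U$ be a constraint class and $0<\alpha<1$. The largest uniform exponent of a sequence of quadratic detectors is $\GQ$. If $\U$ has a dominated element, then $\GQ=\GU(\dd)=\Gamma_-=\Gamma_+=\bar\Gamma$. Otherwise,
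\begin{equation}
\label{eqn:gap}
\GQ<\GU(\dd)\le\Gamma_-\le\Gamma_+<\bar\Gamma=\Gamma_{\mathrm{MR}}.
\end{equation}
\end{thm}

For a constraint class, three properties are therefore equivalent: a dominated element exists, some detector attains $\bar\Gamma$ uniformly, and some quadratic detector has the best uniform exponent.

{\it Illustrations of the two theorems:}
\begin{itemize}
\item Consider the band model $\{\ell\le\phi\le u,\ \av{\phi}=p\}$ with continuous $\ell<u$ and $\av{\ell}<p<\av{u}$. It never has a dominated element (Lemma \ref{lem:band}). So the theorem of \cite{zp} never applies to it, and (\ref{eqn:gap}) always holds.

\item Take $\ell=0$, $u=1$, $p=1/2$. Since $g$ is convex on $[0,1]$, $\bar\Gamma=g(1/2)\approx0.0361$. Also
\[
\GQ=\max_{0\le x\le1}\left\{\tfrac14\log[(1+x)(1+2x)]-\tfrac x2\right\}\approx0.0331.
\]
For ``$\ge$'' use a constant $h$ and concavity in $\phi$. For ``$\le$'' average $J$ over the indicators of the two halves of $[0,\pi]$.

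\item For the contamination model $\{\phi\ge\ell,\ \av{\phi}=p\}$ with $p>\av{\ell}$, monotonicity of $J$ in $\phi$ gives $\GQ\ge\Gamma(\ell)$. Concentrating the excess power shows that $\bar\Gamma=\Gamma(\ell)$. This infimum is not attained, so no element is dominated. Thus the peak limit cannot be dropped from Theorems \ref{thm:1}(c) and \ref{thm:2}.

\item Let $\U$ consist of the indicators of two disjoint bands of equal width. Neither is dominated, yet by Theorem \ref{thm:1}(b) the uniform exponent equals the matched exponent of either one. It is stated in \cite[Thm.~1]{b21} that the matrix form of dominance, relaxed by a factor $e^{o(N)}$, describes the largest set that can be replaced by a given covariance without loss. This example shows that the statement cannot be read as a necessary condition on an arbitrary given set. Necessity requires some structure, such as that of a constraint class.
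\end{itemize}

The proofs are organized as follows. Acceptance by $\dd$ bounds the output energy of every short filter, so the Chernoff bound may use the filter best suited to the true PSD. This gives Theorem \ref{thm:1}(a) and (b). The statistic $\Lambda$ contributes a further exponential factor unless the tilted law in that bound is nearly white, and we show that near whiteness produces a dominated element. For the converses, Nature cuts the frequency axis into bands of width of order $1/N$ and picks a member of $\U$ at random on each band. This imitates an arbitrarily varying source, for which mixtures are known to govern the exponent \cite{fs}. The main difficulties are to keep the spliced PSD exactly in $\U$, and to make the spectral leakage proportional to the fraction of bands that are altered.

\section{Dominance as a Saddle Point of a Spectral Game}
\label{sec:game}

Write $h_\phi=\phi/(1+\phi)$.

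\begin{lem}
\label{lem:J}
For all PSDs $\phi,\psi$ and all $0\le h,h'\le1$,
\begin{gather}
\max_hJ(h,\phi)=J(h_\phi,\phi)=\Gamma(\phi),\qquad J(h_\psi,\phi)=\Gamma(\psi)+\tfrac12\Delta(\psi,\phi),\label{eqn:J1}\\
|J(h,\phi)-J(h,\psi)|\le\av{|\phi-\psi|},\qquad
|J(h,\phi)-J(h',\phi)|\le\sqrt{\av{|h-h'|}\av{1+\phi}}.\label{eqn:J2}
\end{gather}
Hence $\GQ\le\bar\Gamma$, and $\GQ=\bar\Gamma=\Gamma(\phi^\ast)$ if $\phi^\ast$ is dominated.
\end{lem}
{\it Proof:} The integrand of $J$ is concave in $h$ and stationary at $h_\phi$. Substitution gives (\ref{eqn:J1}), and the last assertion follows from it. The first bound in (\ref{eqn:J2}) follows by differentiating in $\phi$. For the second, the two logarithms differ by at most $\log(1+|h-h'|(1+\phi))$. Now use $\log(1+x)\le\sqrt x$ and the Cauchy-Schwarz inequality. $\Box$

The set $\{0\le h\le1\}$ is weakly compact in $L^2$. On it $J(\cdot,\phi)$ is concave and norm continuous, hence weakly upper semicontinuous. The supremum defining $\GQ$ is therefore attained.

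We shall twice use the identity
\begin{equation}
\label{eqn:id}
1+\frac{(a-1)(b-a)}{a^2}=\frac ba\left(1+\frac1b-\frac1a\right).
\end{equation}
With $a=1+\psi$ and $b=1+\phi$, its left side is the argument of the logarithm in $\Delta(\psi,\phi)$.

\begin{lem}
\label{lem:band}
If $0\le\ell<u$ are continuous on $[0,\pi]$ and $\av{\ell}<p<\av{u}$, then $\U=\{\ell\le\phi\le u,\ \av{\phi}=p\}$ has no dominated element.
\end{lem}
{\it Proof:} Let $\psi\in\U$. Suppose that $\ell<\psi<u$ on a set of positive measure. Then some nonzero $\zeta$ supported there has $\psi\pm\zeta\in\U$, and
\[
\Delta(\psi,\psi+\zeta)+\Delta(\psi,\psi-\zeta)=\av{\log\left(1-\frac{\psi^2\zeta^2}{(1+\psi)^4}\right)}<0.
\]

Otherwise $\{\psi=u\}$ and $\{\psi=\ell\}$ partition $[0,\pi]$, and both have positive measure. By connectedness, some $\omega_0$ has the property that each of its neighborhoods meets both sets in positive measure. In such a neighborhood take $E\subset\{\psi=u\}$ and $E'\subset\{\psi=\ell\}$ with $\int_E(u-\ell)=\int_{E'}(u-\ell)>0$. Changing $\psi$ to $\ell$ on $E$ and to $u$ on $E'$ gives a PSD $\phi\in\U$. As the neighborhood shrinks, $\av{1_{E'}}/\av{1_E}\to1$, and (\ref{eqn:id}) gives
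\[
\frac{\Delta(\psi,\phi)}{\av{1_E}}\to\log\left[1-\left(\frac1{1+\ell(\omega_0)}-\frac1{1+u(\omega_0)}\right)^2\right]<0.
\]
In neither case is $\psi$ dominated. $\Box$

\section{Bounds on the Miss Probability}
\label{sec:bounds}

Let $T(f)=T_N(f)$ be the $N\times N$ Toeplitz matrix with entries $\av{f(\omega)\cos((k-l)\omega)}$. Let $\Nn(V)$ be the zero-mean Gaussian law with covariance $V$, so that $P_\phi=\Nn(\Sigma_\phi)$ with $\Sigma_\phi=I+T(\phi)$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We use the following standard facts.

\begin{itemize}
\item[F1.] The map $T$ is linear and order preserving, and $\|T(f)\|_1\le N\av{|f|}$. For bounded $f$, and $\chi$ continuous on a compact interval containing its values, $N^{-1}\tr\chi(T(f))\to\av{\chi(f)}$. For integrable $f\ge1$ and every $N$, $\log\det T_N(f)\ge N\av{\log f}$ \cite{gs}.

\item[F2.] For smooth $f$, $\operatorname{Var}_{P_0}f\le\E_{P_0}|\nabla f|^2$. Under $\Nn(V)$, a $K$-Lipschitz $f$ satisfies $\Pr[f\le\E f-x]\le\exp(-x^2/(2K^2\|V\|))$ for $x>0$ \cite{blm}. Also $Y^TBY$, with $B$ symmetric, has variance at most $2\|V\|^2\|B\|_2^2$, and fourth central moment at most $15$ times its squared variance.

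\item[F3.] On symmetric matrices with eigenvalues in a fixed compact interval of $(0,\infty)$, inversion and $\log\det$ are Lipschitz for $\|\cdot\|_1$, with constants independent of $N$. (Differentiate along a segment.) The same then holds for the Kullback-Leibler divergence $D(\Nn(V)\|\Nn(\Sigma))$ as a function of $(V,\Sigma)$.

\item[F4.] For any family of real, concave, upper semicontinuous functions $f_i$ on a compact convex set, $\max_x\inf_if_i(x)=\inf\max_x\sum_i\lambda_if_i(x)$. The last infimum is over finite convex combinations \cite{fan}.
\end{itemize}

We also need a change of measure bound. Suppose that under $P$, $\log(dP/dP')$ has mean $D$ and variance at most $v$. If $0\le\chi\le1$ and $\E_P\chi\ge b>0$, then Chebyshev's inequality gives
\begin{equation}
\label{eqn:com}
\E_{P'}\chi\ge\frac b2\exp\left(-D-\sqrt{2v/b}\right).
\end{equation}

The next lemma determines $\log\beta_N$ to within $O(\sqrt N)$ for an arbitrary uncertainty set.

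\begin{lem}
\label{lem:mix}
Let $D_N$ be the infimum of $D(P_0\|\bar P)$ over finite mixtures $\bar P$ of $\{P_\phi:\phi\in\U\}$. Then
\[
D_N-\sqrt{\frac N\alpha}\le-\log\beta_N\le D_N+\sqrt{\frac{2N}{1-\alpha}}+\log\frac2{1-\alpha}.
\]
Moreover $N^{-1}D(P_0\|P_\phi)\to\Gamma(\phi)$ for every PSD $\phi$. In particular $\Gamma_+\le\bar\Gamma$.
\end{lem}
{\it Proof:} The gradient of $\log(d\bar P/dP_0)$ at $y$ is a convex combination of vectors $(I-\Sigma_\phi^{-1})y$, so its length is at most $|y|$. By F2, the log-likelihood ratio has variance at most $N$ under $P_0$. Now (\ref{eqn:com}) gives the upper bound.

Next, decide $\mathcal{H}_0$ when $\log(dP_0/d\bar P)\ge D(P_0\|\bar P)-\sqrt{N/\alpha}$. This test has false alarm probability at most $\alpha$, and miss probability at most $\exp(-D_N+\sqrt{N/\alpha})$ under $\bar P$. The randomized tests of level $\alpha$ form a weak$^\ast$ compact convex subset of $L^\infty$, so F4 gives the lower bound.

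Finally, $D(P_0\|P_\phi)=\tr g(T(\phi))$, so F1 gives the limit for bounded $\phi$. Since $0\le g'\le1$, monotonicity of eigenvalues gives
\[
0\le\tr g(T(\phi))-\tr g(T(\min\{\phi,K\}))\le N\av{(\phi-K)_+}.
\]
Letting $K\to\infty$ covers the general case. $\Box$

We now turn to $\dd$. If $z$ is a zero-mean Gaussian variable with variance $v$, then $\E F(z)=(e^{-v/2}-e^{-1/2})^2$. Hence
\begin{equation}
\label{eqn:ELambda}
\E_{\Nn(V)}\Lambda=\sum_{k,l}2^{-|k-l|}\left(e^{-s_{kl}^TVs_{kl}/2}-e^{-1/2}\right)^2.
\end{equation}
Since $|F'|\le3$, each partial derivative of $\Lambda$ in the sine basis has modulus at most $15$. So $\Lambda$ is $15\sqrt N$-Lipschitz.

\begin{lem}
\label{lem:tilt}
We have $\tau_N\to0$. For each measurable $0\le h\le1$, there are cosine polynomials $0\le h_N\le1$ of degree $o(N)$, with $h_N\to h$ in $L^1$, and numbers $\theta_N=N\av{h}+o(N)$, for which the following holds. Put
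\[
H_N=T(h_N),\qquad j_N(\phi)=\frac{\log\det(I+H_N\Sigma_\phi)-\theta_N}{2N},\qquad V_\phi=(\Sigma_\phi^{-1}+H_N)^{-1}.
\]
Then $A_N\subset A_N^h:=\{y^TH_Ny\le\theta_N\}$, and for every Borel set $A\subset A_N^h$,
\begin{equation}
\label{eqn:tilt}
P_\phi(A)\le e^{-Nj_N(\phi)}\,\Nn(V_\phi)(A),\qquad j_N(\phi)\ge J(h,\phi)-o(1).
\end{equation}
The $o(1)$ term is uniform over any set of PSDs with bounded power.
\end{lem}
{\it Proof:} Under $P_0$, each of $c_0-1,c_1,\ldots,c_{N-1}$ has mean zero and variance at most $2/N$. By F2 and a union bound, the largest of their moduli exceeds $\epsilon$ with probability at most $60/(N\epsilon^4)$. Also $\Lambda$ has mean zero and variance $O(N)$. Thus $G_N\to0$ in probability, and $\tau_N\to0$.

Choose integers $d_N\to\infty$ with $d_N=o(N)$ and $d_N\tau_N\to0$. Let $q_N$ be the Fej\'er mean of $\sqrt h$ of degree $d_N$, and let $h_N=q_N^2$. The Fourier coefficients $\hat h_N(k)$ have modulus at most one. So on $A_N$,
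\[
y^TH_Ny=N\sum_{|k|\le2d_N}\hat h_N(k)c_{|k|}(y)\le N\av{h_N}+N(4d_N+1)\tau_N=:\theta_N.
\]
The first bound in (\ref{eqn:tilt}) follows because the density of $P_\phi$ with respect to $\Nn(V_\phi)$ is $\det(I+H_N\Sigma_\phi)^{-1/2}\exp(y^TH_Ny/2)$.

The form $Y^TH_NY$ is the output energy of the filter $q_N$ applied to $Y$ padded with zeros. Let $X$ collect the $N-2d_N$ outputs that do not involve the padding. Then $|X|^2\le Y^TH_NY$, and under $P_\phi$ the covariance of $X$ is $T_{N-2d_N}(h_N(1+\phi))$. Comparing $\E e^{-Y^TH_NY/2}$ with $\E e^{-|X|^2/2}$ and using F1,
\[
\log\det(I+H_N\Sigma_\phi)\ge(N-2d_N)\av{\log(1+h_N(1+\phi))}.
\]
The average on the right is at most $\av{1+\phi}$. Together with (\ref{eqn:J2}), this gives the second bound and its uniformity. $\Box$

\section{Splicing PSDs on Narrow Frequency Bands}
\label{sec:splice}

Fix an integer $L\ge1$. For $1\le j\le\lfloor N/L\rfloor$, let $\Pi_j$ be the projection onto the span of $\{s_k:(j-1)L<k\le jL\}$, and let
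\[
B_j=\tfrac{\pi}{N+1}\left[(j-1)L+\tfrac12,\ jL+\tfrac12\right).
\]
Sums over $j$ run over this range. Let $\Pi_0=I-\sum_j\Pi_j$ and $B_0=[0,\pi]\setminus\bigcup_jB_j$. Then $\Pi_0$ has rank less than $L$, and $\av{1_{B_0}}\le\av{1_{B_j}}=L/(N+1)$. A matrix is {\it block diagonal} if it commutes with every $\Pi_j$. Put
\[
\epsilon_L=6\sqrt{(1+\log L)/L}.
\]
The following estimate uses the trace method familiar from time and frequency limiting \cite{landau}.

\begin{lem}
\label{lem:loc}
For $j\ge1$, $\|T(1_{B_j})-\Pi_j\|_1\le L\epsilon_L$. For every measurable $0\le f\le M$, there is a block diagonal matrix $0\le X\le MI$ with $\|T(f)-X\|_1\le M(N\epsilon_L+L)$.
\end{lem}
{\it Proof:} We have $s_k^TT(f)s_k=\av{f|\hat s_k|^2}$, where $\hat s_k(\omega)=\sum_ns_k(n)e^{in\omega}$. Summing two geometric series gives
\[
|\hat s_k(\omega)|^2\le\frac{2\pi^2}{(N+1)(\omega-\omega_k)^2},\qquad0\le\omega\le\pi.
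\]
So the probability measure $|\hat s_k|^2d\omega/\pi$ has mass at most $2/r$ beyond distance $r\pi/(N+1)$ on each side of $\omega_k$. Write $A=T(1_{B_j})$ and $\Pi=\Pi_j$. Then $0\le A\le I$ and
\[
\kappa:=\tr\Pi(I-A)\le4\sum_{r=1}^L\frac1{r-1/2}\le8(1+\log L),
\]
so that $2\sqrt{L\kappa}\le L\epsilon_L$. Since $\tr A\le L$, we also have $\tr A(I-\Pi)\le\kappa$.

Let $X_j=T(f1_{B_j})$, so that $0\le X_j\le MA$. Then
\[
\|X_j(I-\Pi)\|_1\le\|X_j^{1/2}\|_2\,\|X_j^{1/2}(I-\Pi)\|_2\le M\sqrt{L\kappa}.
\]
In particular $\|A(I-\Pi)\|_1\le\sqrt{L\kappa}$. Also $\|(I-A)\Pi\|_1\le\sqrt L\,\|(I-A)\Pi\|_2\le\sqrt{L\kappa}$. The first claim follows from $A-\Pi=A(I-\Pi)-(I-A)\Pi$.

Likewise $X_j-\Pi X_j\Pi=X_j(I-\Pi)+(I-\Pi)X_j\Pi$ has trace norm at most $ML\epsilon_L$. For the second claim, take $X=\sum_j\Pi_jX_j\Pi_j$ and note that $\|T(f1_{B_0})\|_1\le ML$. $\Box$

Given PSDs $\phi_0,\ldots,\phi_m$, let $\phi_{ij}$ be the average of $\phi_i$ over $B_j$. For fixed $L$, approximation by continuous functions shows that
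\begin{equation}
\label{eqn:step}
\textstyle\sum_j\phi_{ij}1_{B_j}\to\phi_i\quad\mbox{in }L^1\mbox{ as }N\to\infty.
\end{equation}
For a vector $\xi=(\xi_j)$ of labels in $\{0,\ldots,m\}$, put $\tilde\Sigma_\xi=I+\sum_j\phi_{\xi_jj}\Pi_j$.

\begin{lem}
\label{lem:splice}
Let $\U$ be a constraint class and $\phi_0,\ldots,\phi_m\in\U$. Let the $\xi_j$ be i.i.d. with $\Pr[\xi_j=i]=\lambda_i>0$. One can assign to each $\xi$ a PSD $\phi^\xi\in\U$ so that, as $N\to\infty$ with everything else fixed,
\[
\E\|\Sigma_{\phi^\xi}-\tilde\Sigma_\xi\|_1\le(1-\lambda_0)MN\epsilon_L+o(N).
\]
\end{lem}
{\it Proof:} Call a function $\phi_{i(\omega)}(\omega)$, with $i(\cdot)$ measurable, a {\it splice}. Every splice lies between $\ell$ and $u$. Write $w(\phi)=\av{W(\cdot,\phi(\cdot))}$, and let $\mathcal{Z}$ be the set of values of $w$ on splices.

By Lyapunov's convexity theorem \cite[Thm.~5.5]{rudin}, for any integrable vector function $f$ and any $\theta\in[0,1]$ there is a set $E$ with $\av{1_E}=\theta$ and $\av{1_Ef}=\theta\av{f}$. Given splices $\phi'$ and $\phi''$, we can therefore replace $\phi'$ by $\phi''$ on a set of normalized measure $\theta$ and obtain a splice with
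\begin{equation}
\label{eqn:lyap}
w=(1-\theta)w(\phi')+\theta w(\phi'').
\end{equation}
So $\mathcal{Z}$ is convex and contains $z_0=\sum_i\lambda_iw(\phi_i)$, which also lies in $\mathcal{C}$.

Shifting the labels of a splice cyclically modulo $m+1$ gives $m+1$ splices whose $w$-values sum to $\sum_iw(\phi_i)$. Hence every point of $\mathcal{Z}$ appears with weight at least $\min_i\lambda_i$ in some convex combination of points of $\mathcal{Z}$ that equals $z_0$. Applying this to a relative interior point shows that $z_0$ is one too. Choose $r>0$ so that $\mathcal{Z}$ contains the closed ball of radius $r$ about $z_0$ in its affine hull.

Let $\phi'$ equal $\phi_{\xi_j}$ on $B_j$ and $\phi_0$ on $B_0$, and let $z=w(\phi')$. By independence, $\E|z-z_0|^2=O(1/N)$. Put $\theta=\min\{1,|z-z_0|/r\}$. If $\theta=0$, take $\phi^\xi=\phi'$. Otherwise $z_0+\frac{1-\theta}{\theta}(z_0-z)$ equals $w(\phi'')$ for some splice $\phi''$, and (\ref{eqn:lyap}) gives a splice $\phi^\xi$ with $w(\phi^\xi)=z_0$. In both cases $\phi^\xi\in\U$, and $\E\av{|\phi^\xi-\phi'|}\le M\E\theta\to0$.

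Write $R_j=T(1_{B_j})-\Pi_j$. By F1 and (\ref{eqn:step}), up to a matrix of expected trace norm $o(N)$, the difference $\Sigma_{\phi^\xi}-\tilde\Sigma_\xi$ equals
\[
\sum_j(\phi_{\xi_jj}-\phi_{0j})R_j+\sum_j\phi_{0j}R_j.
\]
By Lemma \ref{lem:loc}, the first sum has expected trace norm at most $(1-\lambda_0)MN\epsilon_L$.

In the second sum, merge the bands into consecutive groups of $K$, discarding fewer than $K$ bands at the end. Replace $\phi_{0j}$ by the average of $\phi_0$ over its group. Since $\|R_j\|_1\le2L$ and (\ref{eqn:step}) holds for both $L$ and $KL$, this costs $o(N)$. Lemma \ref{lem:loc} with block length $KL$ bounds the resulting sum by $MN\epsilon_{KL}$. As $K$ is arbitrary, the second sum has trace norm $o(N)$. $\Box$

\section{Proof of Theorem \ref{thm:1}}

{\it Part (a).} Lemma \ref{lem:tilt} with $h=h_\phi$, together with (\ref{eqn:J1}), shows that the lower limit is at least $\Gamma(\phi)$. Lemma \ref{lem:mix} for the set $\{\phi\}$ shows that the upper limit is at most $\Gamma(\phi)$, for any detector sequence.

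{\it Part (b).} Lemma \ref{lem:tilt} gives $\GU(\dd)\ge\inf_\U J(h,\cdot)$ for every $h$, so $\GU(\dd)\ge\GQ$. The dominated case follows from Lemmas \ref{lem:J} and \ref{lem:mix}. If $\U$ is relatively compact, split it into finitely many pieces, each within $L^1$ distance $\epsilon$ of some $\psi\in\U$. On such a piece $J(h_\psi,\cdot)\ge\bar\Gamma-\epsilon$, by Lemma \ref{lem:J}. Applying Lemma \ref{lem:tilt} to each piece gives $\GU(\dd)\ge\bar\Gamma-\epsilon$.

{\it Part (c).} Let $M$ bound the members of $\U$. From now on, $C$ denotes constants that depend only on $M$. Let $h$ attain $\GQ$. The integrand of $J$ decreases in $h$ beyond $h_\phi$, so we may assume $h\le M/(1+M)$. Then $h=h_\psi$ for the PSD $\psi=h/(1-h)\le M$. We suppose that $\GU(\dd)\le\GQ$, and show that $\psi$ is a dominated element of $\U$.

Along a subsequence, to which all limits below refer, there are $\phi_N\in\U$ with $P_{\phi_N}(A_N)\ge e^{-N\GQ-o(N)}$. Apply Lemma \ref{lem:tilt} to $h$, and write $\Sigma=\Sigma_{\phi_N}$ and $V=V_{\phi_N}$. The eigenvalues of $V$ lie in $[1/2,1+M]$. Since $J(h,\phi_N)\ge\GQ$, (\ref{eqn:tilt}) forces
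\begin{equation}
\label{eqn:tight}
j_N(\phi_N)\to\GQ,\qquad\Nn(V)(A_N)\ge e^{-o(N)}.
\end{equation}

{\it Step 1: $\|V-I\|_2^2=o(N)$.} On $A_N$ we have $\Lambda\le N\tau_N=o(N)$. By (\ref{eqn:tight}) and the concentration bound in F2, $\E_{\Nn(V)}\Lambda=o(N)$. Put $R=V-I$ and $R_{kl}=s_k^TRs_l$. The derivative of $e^{-v/2}$ is bounded away from zero on $[1/2,1+M]$, so (\ref{eqn:ELambda}) gives
\[
\sum_{k,l}2^{-|k-l|}(s_{kl}^TRs_{kl})^2=o(N).
\]
Now $s_{kk}^TRs_{kk}=R_{kk}$, and $s_{kl}^TRs_{kl}=R_{kl}+(R_{kk}+R_{ll})/2$ for $k\ne l$. Hence $\sum_{|k-l|<L}R_{kl}^2=o(N)$ for each fixed $L$.

Apply Lemma \ref{lem:loc} to $\phi_N$ and to $h_N$, and use F3. This gives a block diagonal $V'$ with $\|V'\|\le1+M$ and $\|V-V'\|_1\le C(N\epsilon_L+L)$. Therefore
\[
\sum_{|k-l|\ge L}R_{kl}^2\le\|V-V'\|_2^2\le\|V-V'\|\,\|V-V'\|_1\le C(N\epsilon_L+L).
\]
Letting $N\to\infty$ and then $L\to\infty$ completes this step.

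{\it Step 2: $\Delta(\psi,\phi)\ge0$ for all $\phi\in\U$.} By Step 1, $\Sigma^{-1}-T(1-h_N)=V^{-1}-I$ has Frobenius norm $o(\sqrt N)$, hence trace norm $o(N)$. So $\|\Sigma^{-1}-T(1-h)\|_1=o(N)$. By F3 and F1,
\[
\log\det(I+H_N\Sigma)=\log\det V^{-1}+\log\det\Sigma=-N\av{\log(1-h)}+o(N).
\]
Thus $j_N(\phi_N)\to\frac12\av{\log(1+\psi)-h}=\Gamma(\psi)$, and (\ref{eqn:tight}) gives $\GQ=\Gamma(\psi)$. By (\ref{eqn:J1}), $\Delta(\psi,\phi)=2[J(h,\phi)-\GQ]\ge0$ for $\phi\in\U$.

{\it Step 3: $\psi\in\U$.} The matrix $T(1-h_N)\Sigma-I=(I-V^{-1})\Sigma$ has squared Frobenius norm $o(N)$. Since $h_N$ has degree $o(N)$, all but $o(N)$ of its rows agree with those of $T((1-h_N)(1+\phi_N)-1)$. Each fixed Fourier coefficient of this symbol appears in $N-o(N)$ of those rows, and so tends to zero. It follows that the uniformly bounded functions
\[
f_N=(1-h)(1+\phi_N)-1=\frac{\phi_N-\psi}{1+\psi}
\]
tend to zero weakly in $L^2$.

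There is $c>0$ with $\log(1+x)\le x-cx^2$ on $(-1,M]$. By Step 2,
\[
0\le\Delta(\psi,\phi_N)=\av{\log(1+hf_N)}\le\av{hf_N}-c\av{h^2f_N^2}.
\]
Hence $hf_N\to0$ in $L^2$, and $f_N\to0$ in measure on $\{h>0\}$. On $\{h=0\}$ we have $f_N=\phi_N\ge0$, so weak convergence implies $L^1$ convergence there. Therefore $\phi_N\to\psi$ in $L^1$, and $\psi\in\U$ because $\U$ is closed. By Step 2, $\psi$ is dominated, contrary to the hypothesis. $\Box$

\section{Proof of Theorem \ref{thm:2}}

The dominated case, and all of (\ref{eqn:gap}) except $\Gamma_+<\bar\Gamma$, follow from Theorem \ref{thm:1} and Lemmas \ref{lem:J} and \ref{lem:mix}. We prove that inequality first, and then the assertion on quadratic detectors.

{\it The genie-aided bound is not attainable without dominance.} By \cite[Thm.~4]{aumann}, the integrals of the measurable selections of a bounded, closed-valued correspondence into Euclidean space form a compact set. Apply this to
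\[
\omega\mapsto\{(x,g(x),W(\omega,x)):\ \ell(\omega)\le x\le u(\omega)\}.
\]
Since $\mathcal{C}$ is closed, some $\phi_0\in\U$ has $\Gamma(\phi_0)=\bar\Gamma$. It is not dominated, so some $\phi_1\in\U$ has $\Delta(\phi_0,\phi_1)=-8\eta$ with $\eta>0$. We use Lemma \ref{lem:splice} with $(\lambda_0,\lambda_1)=(1-t,t)$, and couple the labels $\xi$ with a sample of pure noise. The parameters $L$ and $t$ are chosen at the end.

Put $a_j=1+\phi_{0j}$, $b_j=1+\phi_{1j}$, and $v_j=(1+1/b_j-1/a_j)^{-1}\in[1/2,1+M]$. Let $\gamma$ be the standard Gaussian law on $\mathbb{R}^L$. Let $\mu_j$ be $\Nn(v_jI_L)$ conditioned on a centered ball, whose radius is the same for all $j$. Its covariance is $\tilde v_jI_L$ with $\tilde v_j\le v_j$. Consider
\[
\kappa_j=\frac1LD(\mu_j\|\gamma)+\frac12\left[\log\frac{b_j}{a_j}+\tilde v_j\left(\frac1{b_j}-\frac1{a_j}\right)\right].
\]
As the radius grows, $\tilde v_j\to v_j$ and $L^{-1}D(\mu_j\|\gamma)\to\frac12(v_j-1-\log v_j)$, uniformly for $v_j\in[1/2,1+M]$. Hence $\kappa_j\to\frac12\log(b_j/(a_jv_j))$ uniformly. By (\ref{eqn:id}), we can fix a radius depending only on $L$, $M$ and $\eta$ so that
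\begin{equation}
\label{eqn:kappa}
\kappa_j\le\frac12\log\left(1+\frac{\phi_{0j}(\phi_{1j}-\phi_{0j})}{(1+\phi_{0j})^2}\right)+\eta.
\end{equation}

With this radius, $d\mu_j/d\gamma\le\rho$ for some $\rho=\rho(L,M,\eta)\ge1$. For $0<t\le1/(2\rho)$, the measure $\nu_j=(\gamma-t\mu_j)/(1-t)$ is a probability law. Its covariance is $\frac{1-t\tilde v_j}{1-t}I_L\le2I_L$, and
\[
D(\nu_j\|\gamma)\le\int\left(\frac{d\nu_j}{d\gamma}-1\right)^2d\gamma\le4\rho t^2.
\]

Given $\xi$, draw the blocks of sine coordinates of $Y$ independently. Use $\mu_j$ if $\xi_j=1$ and $\nu_j$ if $\xi_j=0$, and use the standard Gaussian law on the range of $\Pi_0$. Call this conditional law $Q_\xi$. It has mean zero and a covariance $V_\xi$ with $\|V_\xi\|\le2+M$. Since $t\mu_j+(1-t)\nu_j=\gamma$, we have $\E Q_\xi=P_0$ exactly. Joint convexity of the divergence gives
\[
D_N\le\E D(Q_\xi\|P_{\phi^\xi})=\E D(Q_\xi\|P_0)+\frac12\E\left[\log\det\Sigma_{\phi^\xi}+\tr\bigl((\Sigma_{\phi^\xi}^{-1}-I)V_\xi\bigr)\right].
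\]
By F3 and Lemma \ref{lem:splice}, replacing $\Sigma_{\phi^\xi}$ by $\tilde\Sigma_\xi$ changes the right side by at most $CtN\epsilon_L+o(N)$. After this replacement the right side splits over blocks, and equals
\[
\sum_j\left[Lg(\phi_{0j})+tL\kappa_j+(1-t)D(\nu_j\|\gamma)\right].
\]
Lemma \ref{lem:mix}, (\ref{eqn:step}) and (\ref{eqn:kappa}) now yield
\[
\Gamma_+\le\limsup_N\frac{D_N}N\le\bar\Gamma+t\left[-4\eta+\eta+C\epsilon_L+4\rho t\right].
\]
Choose $L$ with $C\epsilon_L\le\eta$, which fixes $\rho$. Then choose $0<t\le1/(2\rho)$ with $4\rho t\le\eta$. We obtain $\Gamma_+\le\bar\Gamma-t\eta<\bar\Gamma$.

{\it The best quadratic exponent is $\GQ$.} Let $h$ attain $\GQ$. The regions $A_N^h$ of Lemma \ref{lem:tilt} contain $A_N$, so they meet the false alarm constraint. By (\ref{eqn:tilt}), their uniform exponent is at least $\GQ$.

Conversely, for each $N$ let $A=\{y^THy\le\theta\}$ satisfy $P_0(A)\ge1-\alpha$. If $H=0$, the miss probability is one, so we may assume $\|H\|_1=1$. Fix $\epsilon\in(0,1/2)$, and fix $L$ with $M\epsilon_L\le\epsilon(1-\alpha)/4$. By F4, there are $\phi_0,\ldots,\phi_m\in\U$ and positive weights $\lambda_i$ summing to one such that
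\begin{equation}
\label{eqn:mixed}
\sum_i\lambda_iJ(h,\phi_i)\le\GQ+\epsilon\qquad\mbox{for all }0\le h\le1.
\end{equation}
Take $\xi$ and $\phi^\xi$ from Lemma \ref{lem:splice}.

{\it Step 1: a mixture with identity covariance.} By the intermediate value theorem, for each $j$ there is $x_j\in[0,1]$ such that the numbers
\[
v_{ij}=\left(x_j+\frac1{1+\phi_{ij}}\right)^{-1}\in[1/2,1+M]
\]
satisfy $\sum_i\lambda_iv_{ij}=1$. Now put $V_\xi=\Pi_0+\sum_jv_{\xi_jj}\Pi_j$, so that $\E V_\xi=I$. We have
\begin{equation}
\label{eqn:div}
D(\Nn(V_\xi)\|\Nn(\tilde\Sigma_\xi))=\frac L2\sum_j\left[\log\bigl(1+x_j(1+\phi_{\xi_jj})\bigr)-x_jv_{\xi_jj}\right].
\end{equation}
This sum has variance $O(N)$. Its mean is at most $N(\GQ+\epsilon)+o(N)$, by (\ref{eqn:step}), (\ref{eqn:J2}), and (\ref{eqn:mixed}) with $h=\sum_jx_j1_{B_j}$.

Given $\xi$, let $Y\sim\Nn(V_\xi)$. For symmetric $B$, the form $Y^TBY$ has unconditional mean $\tr B$. Conditioning on $\xi$ and using F2,
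\begin{equation}
\label{eqn:var}
\operatorname{Var}(Y^TBY)\le C\|B\|_2^2+C\sum_j(\tr B\Pi_j)^2\le CL\|B\|_2^2.
\end{equation}

{\it Step 2: a small modification of $Y$ is often accepted.} Let $\Theta$ be the spectral projection of $H$ for the eigenvalues of modulus above $N^{-1/2}$. Its rank is at most $\sqrt N$, and $\|(I-\Theta)H\|_2^2\le N^{-1/2}$. Let $Z\sim P_0$ be independent of $(\xi,Y)$, and put
\[
X=(I-\epsilon\operatorname{sgn}H)^{1/2}\left[\Theta Z+(I-\Theta)Y\right].
\]
With $B=(I-\Theta)(H-\epsilon|H|)$, we have
\[
X^THX=Z^THZ-\epsilon Z^T|H|Z+(Y^TBY-Z^TBZ).
\]
The last term tends to zero in probability, by (\ref{eqn:var}) and F2. Since $\tr|H|=1$, for every $s>0$,
\[
\Pr[Z^T|H|Z\le s]\le e\,\E e^{-Z^T|H|Z/s}\le e\,(1+2/s)^{-1/2}.
\]
This bound does not depend on $N$ and vanishes as $s\to0$. So $X^THX\le Z^THZ$ with probability tending to one, and $\Pr[X\in A]\ge1-\alpha-o(1)$.

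{\it Step 3: change of measure.} Given $\xi$, the vector $X$ is zero-mean Gaussian. Its covariance $V'_\xi$ has eigenvalues in $[1/4,2(1+M)]$, and $\|V'_\xi-V_\xi\|_1\le C(\epsilon N+\sqrt N)$.

Call $\xi$ good if (\ref{eqn:div}) is at most $N(\GQ+2\epsilon)$ and $\|\Sigma_{\phi^\xi}-\tilde\Sigma_\xi\|_1\le\epsilon N$. By Lemma \ref{lem:splice} and the inequalities of Markov and Chebyshev, $\xi$ fails to be good with probability at most $(1-\alpha)/4+o(1)$. For large $N$, Step 2 therefore gives a good $\xi$ with $\Nn(V'_\xi)(A)\ge(1-\alpha)/2$.

For this $\xi$, F3 gives $D(\Nn(V'_\xi)\|P_{\phi^\xi})\le N(\GQ+C\epsilon)$. By F2, the corresponding log-likelihood ratio has variance at most $CN$. Hence (\ref{eqn:com}) yields
\[
\sup_{\phi\in\U}P_\phi(A)\ge\exp\left\{-N(\GQ+C\epsilon)-O(\sqrt N)\right\}.
\]
Since $\epsilon$ is arbitrary, no sequence of quadratic detectors has uniform exponent above $\GQ$. $\Box$

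\section{Concluding Remarks}

When the PSD is held fixed as the observation length grows, spectral uncertainty costs nothing in the exponent, whatever the uncertainty set. When the guarantee must be uniform over a constraint class, it costs nothing exactly when a dominated PSD exists. In every other constraint class, the fixed detector $\dd$ has a strictly larger uniform exponent than every sequence of Gaussian LRTs. For those classes we have the strict bounds (\ref{eqn:gap}) and the finite-length characterization of Lemma \ref{lem:mix}, but no closed form for the optimal uniform exponent. Whether $\Gamma_-=\Gamma_+$ there, and how the results extend to an uncertain noise spectrum, are left open.

\end{document}
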